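\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde X}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{\bf From Fixed Points to Attractors: the Storage Capacity of\\ Symmetric ReLU Networks with Dense Graded Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recurrent network of $N$ ReLU (threshold-linear) neurons with symmetric weights stores a vector of firing rates if that vector is an asymptotically stable equilibrium. Existing calculations of the optimal capacity of such neurons count fixed points, and impose neither symmetry nor stability. In this work, we determine the optimal capacity under both requirements for dense random patterns. Let the rates be i.i.d. copies of a sub-gaussian variable $x\geq0$ that is nonzero with probability $f$. For every such distribution, $(1-f-\eps)N$ patterns can be stored exactly. If $(\E x)^2/\E x^2\geq(1-f)^2/(f(1+f))$, then no symmetric network stores $(1-f+\eps)N$ patterns, whatever its weights, self-couplings and biases. The capacity is then one pattern per silent neuron, independently of the law of the nonzero rates. This covers binary patterns with $f\geq0.454$, and any fixed sub-gaussian law of the nonzero rates once $f$ is large enough. Both bounds come from one matrix fixed point equation, which yields the weights below the threshold and a certificate of instability above it.
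\end{abstract}

\section{Introduction}

Attractor networks are the basic model of associative memory~\cite{H84}. A memory is an equilibrium of a recurrent network, and it is recalled by letting the network relax from a nearby state. We consider the network
\begin{equation}\label{eq:dyn}
\dot y=-y+[Wy+b]_+,\qquad y\in\R_+^N,\qquad W=W^\top,
\end{equation}
where $[\cdot]_+$ is the ReLU activation. Symmetry gives the dynamics an energy function~\cite{HSS03}, and the ReLU lets a memory specify how strongly each neuron fires.

The theory of optimal capacity begins with binary neurons. There, unconstrained weights store $2N$ random patterns~\cite{C65,G88}, and storage is a system of linear inequalities. This calculation was extended to graded neurons in~\cite{BKM93} and to threshold-linear neurons in~\cite{SRT21}, by the replica method. Approximate retrieval under Hebbian learning is analyzed in~\cite{T90}. Another line of work describes which sets of neurons can support a stable state of~\eqref{eq:dyn}~\cite{HSS03,CDI13}, without prescribing the rates.

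The optimal capacity calculations treat each row of $W$ separately, and this has two costs. First, they do not apply to symmetric weights. Even for binary neurons, the classical analyses of symmetry need strong dilution~\cite{GGY89} or an approximation~\cite{Th96}. Second, a fixed point of a graded network need not attract anything. Stability is a spectral condition on a different submatrix of $W$ for each pattern. It was imposed by numerical optimization in~\cite{FHL14}. The closest work to ours is that of Cohen and Lengyel~\cite{CL25}, who use methods of statistical physics to find a critical load for stability under a specific choice of weights. To our knowledge, the optimum over all symmetric weights was not known for any distribution of patterns. This leaves two questions.
\begin{equation}\tag{Question 1}
\text{\em How many random patterns can~\eqref{eq:dyn} store as attractors?}
\end{equation}
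Stability cannot be dropped from this question, since $W=I$ and $b=0$ make every state a fixed point.
\begin{equation}\tag{Question 2}
\text{\em Are graded patterns harder to store than binary ones?}
\end{equation}
Each active neuron has to reproduce a real number exactly, so one might expect the capacity to fall as the rates become more variable.

Our contributions are as follows. (a) For every sub-gaussian distribution of rates, the network stores asymptotically as many patterns as a pattern has silent neurons. (b) Under an explicit density condition, no symmetric network stores more. This settles Question 1 for dense patterns, and answers Question 2 negatively for them. (c) We give an explicit upper bound that also applies to some distributions outside the density condition. For rectified Gaussian patterns it is within one percent of the lower bound. We do not determine the capacity for sparse patterns.

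\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. Singular values are $\sigma_1\geq\sigma_2\geq\cdots$, and $\odot$ is the entrywise product. The all-ones $N\times P$ matrix is $J$, and $C_P=I-\one\one^\top/P$ is the centering matrix. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\subsection{Organization}
Section~\ref{s:main} gives the model and the theorems, and Section~\ref{s:ex} evaluates them on examples. The proofs are in Section~\ref{s:proof}. Section~\ref{s:app} states the published results we use and proves four technical lemmas.

\section{Preliminaries and main theorems}\label{s:main}

\paragraph{Data model.} Let $x\geq0$ be a sub-gaussian random variable whose law does not depend on $N$, and put
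\[
f=\Pr(x>0)\in(0,1),\qquad q=1-f,\qquad a=\frac{(\E x)^2}{\E x^2}.
\]
We have $a\leq f$, with equality for binary patterns. The patterns are the columns $x^1,\dots,x^P$ of a matrix $X\in\R_+^{N\times P}$ whose entries are i.i.d. copies of $x$. A position $(i,\mu)$ is \emph{silent} if $X_{i\mu}=0$, and $Z$ is the $0/1$ indicator matrix of the silent positions.

\begin{definition}[\bf Storage]
The patterns are \emph{storable} if there exist a symmetric $W$ and a vector $b$ such that every $x^\mu$ is an asymptotically stable equilibrium of~\eqref{eq:dyn}. The \emph{capacity} is the supremum of those $\alpha$ for which $\lfloor\alpha N\rfloor$ patterns are storable w.h.p.
\end{definition}

Prescribing the output of a ReLU is a linear feasibility problem, with an equality where the output is positive and an inequality where it is zero. For a single neuron this formulation is used in~\cite{SRT21,HL24}. Stability adds one semidefinite constraint per pattern.

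\begin{lemma}[\bf Storage as a feasibility problem]\label{lem:red}
Let $A=I-W$ and $S=AX-b\one^\top$. If $(W,b)$ stores the patterns, then
\begin{equation}\label{eq:feas}
S\geq0,\qquad S\odot X=0,\qquad v^\top Av>0\ \text{ whenever }v\neq0,\ \operatorname{supp}v\subseteq\operatorname{supp}x^\mu\text{ for some }\mu.
\end{equation}
Conversely, if~\eqref{eq:feas} holds and $S>0$ at all silent positions, then every pattern is exponentially stable.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:red}]
Let ${\cal E}(y)=\frac12y^\top Ay-b^\top y$ and $s=\nabla{\cal E}(y)$. The dynamics reads $\dot y_i=-\min(s_i,y_i)$, so the first two conditions say exactly that the patterns are equilibria. Since $y\geq0$, we have $\frac{d}{dt}{\cal E}\leq-\|\dot y\|^2$. An asymptotically stable equilibrium is therefore a strict local minimum of ${\cal E}$ on $\R_+^N$. The third condition follows from ${\cal E}(x^\mu+tv)-{\cal E}(x^\mu)=t^2v^\top Av/2$.

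For the converse, the dynamics is affine near $x^\mu$. Its Jacobian is block triangular, and the diagonal blocks are $-I$ and the principal submatrix of $-A$ on $\operatorname{supp}x^\mu$.
\end{proof}

\subsection{Storage for general distributions}

\begin{theorem}[\bf Storage below one pattern per silent neuron]\label{thm:low}
For every distribution as above and every $0<\alpha<1-f$, w.h.p. $\lfloor\alpha N\rfloor$ patterns are storable as exponentially stable equilibria. If also $\alpha<1/2$, then $W$ can be chosen with zero diagonal.
\end{theorem}

Here is an informal count. Symmetry of $W$ imposes about $P^2/2$ equations on the $qNP$ nonnegative entries of $S$. A generic homogeneous system has a positive solution when there are fewer than half as many equations as unknowns, which here means $P<qN$. Our system is not generic, since the same matrix $X$ determines its coefficients and its set of unknowns. The proof deals with this dependence.

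\subsection{Stability and the exact capacity}

\begin{theorem}[\bf Instability]\label{thm:up}
Suppose $q<\alpha<1$ and
\begin{equation}\label{eq:cond}
a\,(\alpha-q^2)\left[2-\alpha+\frac{\pi(1-a)(2-q)(\alpha-q)}{q^2}\right]>\alpha q^2.
\end{equation}
Then w.h.p. $\lfloor\alpha N\rfloor$ patterns are not storable, and hence neither is any larger number.
\end{theorem}

The value $q$ appears here for a different reason. Once $P$ exceeds $qN$, some linear combinations of the patterns vanish on all silent neurons of another pattern. Stability requires positive curvature of the energy along these combinations. Under~\eqref{eq:cond}, the fixed point conditions force the average of these curvatures to be nonpositive.

\begin{theorem}[\bf Capacity for dense patterns]\label{thm:main}
Suppose that
\begin{equation}\label{eq:dense}
a\geq\frac{(1-f)^2}{f(1+f)}
\end{equation}
and $P/N\to\alpha$. Then the probability that the patterns are storable tends to $1$ if $\alpha<1-f$, and to $0$ if $\alpha>1-f$. For $f\geq1/2$ the same holds when self-couplings are forbidden.
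\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The function $\alpha\mapsto(\alpha-q^2)(2-\alpha)/\alpha$ has value $f(1+f)$ and derivative $1$ at $\alpha=q$. Thus~\eqref{eq:dense} implies~\eqref{eq:cond} for all $\alpha$ slightly larger than $q$. A subset of a storable family is storable, so Theorems~\ref{thm:low} and~\ref{thm:up} give the claim.
\end{proof}

We now describe the tools. We solve a nonlinear matrix equation approximately, by an iteration in the style of orthogonal approximate message passing~\cite{MP17}. The iterates are analyzed with graph matrices~\cite{AMP16} and a Hermite calculus for diagrams like that of~\cite{JP24}. Iterative constructions with graph matrices recently gave sharp results for the Lov\'asz theta function~\cite{PX26} and for ellipsoid fitting~\cite{CPTX26}. An approximate certificate does not by itself exclude networks whose matrix $S$ is concentrated on few entries. We exclude them by an inequality between the nuclear and $\ell_1$ norms (Lemma~\ref{lem:nuc}). Its proof is a Euclidean analogue of the rank argument for random tensor codes in~\cite{KP22}.

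\section{Examples}\label{s:ex}

\subsection{Binary patterns}
Here $a=f$, and~\eqref{eq:dense} reads $f^3+2f\geq1$. This holds for $f\geq0.454$. In particular, the capacity for uniformly random patterns in $\{0,1\}^N$ is $1/2$, with or without self-couplings.

\subsection{Graded patterns}
If the nonzero rates have coefficient of variation $\mathrm{cv}$, then~\eqref{eq:dense} reads
\[
1+\mathrm{cv}^2\leq\frac{f^2(1+f)}{(1-f)^2}.
\]
The right side increases to infinity with $f$. The condition holds for $f\geq1/2$ if $\mathrm{cv}^2\leq1/2$, which includes rates uniform on $(0,1)$. It holds for $f\geq0.54$ if $\mathrm{cv}\leq1$.

\subsection{Rectified Gaussian patterns}
For $x=[g]_+$ with $g\sim{\cal N}(0,1)$, we have $f=1/2$ and $a=1/\pi$, while~\eqref{eq:dense} asks for $a\geq1/3$. At $\alpha=0.505$ the two sides of~\eqref{eq:cond} are $0.1265\ldots$ and $0.12625$. The capacity therefore lies in $[0.5,0.505]$.

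\section{Proofs}\label{s:proof}

The labels (F1)--(F7) refer to the published results listed in Section~\ref{s:app}. Fix $0<\alpha<1$ and let $P=\lfloor\alpha N\rfloor$ and $\delta=\alpha/2$. Storage is invariant under rescaling $x$, so assume $\operatorname{Var}x=1$. Put
\[
m=\E x,\qquad \tX=X-mJ,\qquad U=\tX/\sqrt N,\qquad G=U^\top U.
\]
Then $a=m^2/(1+m^2)$, and $\tX_{i\mu}=-m$ at silent positions. By (F1), w.h.p.
\begin{equation}\label{eq:good}
\tfrac12(1-\sqrt\alpha)^2I\preceq G\preceq9I.
\end{equation}
We use this event without further mention.

\subsection{A matrix fixed point equation}

Let $\Pi$ be the orthogonal projection of $\R^{N\times P}$ onto $\{UK:K^\top=-K\}$. Its kernel consists of the matrices $S$ for which $\tX^\top S$ is symmetric. We measure errors in the norm
\[
\|R\|_\sharp=\inf\{\|R'\|/\sqrt N+\|R''\|_\infty:\ R=R'+R''\}.
\]
Every column of $R$ has Euclidean norm at most $\sqrt N\|R\|_\sharp$, and
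\begin{equation}\label{eq:dual}
|\langle S,R\rangle|\leq\|R\|_\sharp\max\{\sqrt N\|S\|_*,\|S\|_1\}.
\end{equation}

Fix $z>0$ and let $\theta(\lambda)=z/(\lambda+z)$. With $\nu$ the Marchenko--Pastur law from (F1), define $u,v>0$ and $\Gamma\in\ker\Pi$ by
\[
u=\int\lambda\theta\,d\nu,\qquad u^2+v^2=\int\lambda\theta^2\,d\nu,\qquad \Gamma=\frac{\tX\theta(G)-u\tX}{v}.
\]
Let $w\sim{\cal N}(0,1)$ be independent of $x$. For a function $h$, put $h_0=q\,\E h(w)$, $h_1=q\,\E h'(w)$ and
\begin{equation}\label{eq:phi}
\phi(x,w)=1_{\{x=0\}}h(w)-h_0\big(1-m(x-m)\big)-h_1w.
\end{equation}
The subtracted terms make $\phi$ orthogonal to $1$, $x$ and $w$.

\begin{proposition}\label{prop:fix}
Let $h$ be a polynomial and let $\chi\in\R$ satisfy
\begin{equation}\label{eq:contr}
\chi^2\delta(1-\delta)\max\{\E\phi^2,\ \E(\partial_w\phi)^2\}<1.
\end{equation}
Put $\zeta=(1-\chi^2\delta(1-\delta)\E\phi^2)^{1/2}$. For every $\eps>0$, w.h.p. there is $\Omega\in\R^{N\times P}$ such that the matrix $\Phi=(\phi(X_{i\mu},\Omega_{i\mu}))$ satisfies
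\begin{equation}\label{eq:fix}
\|\Omega-\zeta\Gamma-\chi(\Pi\Phi-\delta\Phi)\|_\sharp\leq\eps.
\end{equation}
Moreover, writing $\Pi\Phi=UK$ with $K$ antisymmetric, $\|U(K-C_PKC_P)\|_\sharp\leq\eps$.
\end{proposition}

The proof is in Section~\ref{ss:fix}. We will take $h$ close to the ReLU. For $h(w)=[w]_+$, with $p=q/2$ and $B=q^2/(2\pi(1-a))$,
\begin{equation}\label{eq:relu}
h_1=p,\qquad h_0^2(1+m^2)=B,\qquad \E\phi^2=p(1-p)-B,\qquad \E(\partial_w\phi)^2=p(1-p).
\end{equation}
These quantities are continuous in the norm $(\E h^2+\E h'^2)^{1/2}$.

In this norm, the ReLU is a limit of polynomials with $\inf h>0$. Indeed, it is a limit of squares of smooth compactly supported functions. Polynomials are dense in the Gaussian Sobolev space $W^{1,4}$, so it is a limit of squares of polynomials, and we may add a small constant. Replacing $h(w)$ by $w+h(-w)$ shows that the ReLU is also a limit of polynomials with $h(w)\geq w$ for all $w$.

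\subsection{Proof of Theorem~\ref{thm:low}: storage for $\alpha<1-f$}

\begin{proof}[\bf Proof of Theorem~\ref{thm:low}]
\emph{Step 1: an approximate solution.} Take $z=1$ and $\chi=-1/((1-\delta)h_1)$. For the ReLU, the left side of~\eqref{eq:contr} is
\[
\frac{\delta(1-p)}{(1-\delta)p}<1,
\]
because $\delta<p$. Fix a polynomial $h$ with $\kappa:=\inf h>0$ for which~\eqref{eq:contr} still holds. Take $\Omega$ from Proposition~\ref{prop:fix} and let $S^0=Z\odot h(\Omega)$, where $h$ acts entrywise. By~\eqref{eq:phi} and~\eqref{eq:fix},
\[
S^0=h_0J+V+R,\qquad V=\frac{\Phi-\Pi\Phi}{1-\delta}-mh_0\tX+h_1\zeta\Gamma\in\ker\Pi,\qquad \|R\|_\sharp\leq C\eps.
\]

\emph{Step 2: an exact solution.} Let $B_\mu$ be the submatrix of $\tX$ formed by the rows silent in pattern $\mu$ and the columns other than $\mu$. Given $x^\mu$, its entries are i.i.d. W.h.p. every $B_\mu$ has at least $(q+\alpha)N/2$ rows, so Lemma~\ref{lem:col} applies to all $\mu$ by a union bound.

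Each column of $\tX^\top R$ has norm at most $C\eps N$. Solving column by column, we obtain a matrix $\Delta$ supported on the silent positions such that $\|\Delta\|_\infty\leq C\eps$ and $\tX^\top(R+\Delta)$ is diagonal. The constant does not depend on $\eps$, so we choose $\eps$ with $C\eps<\kappa$. Then $S=S^0+\Delta$ is positive at the silent positions and zero elsewhere. Since $JC_P=0$, the matrix $C_P\tX^\top SC_P$ is symmetric.

\emph{Step 3: the weights.} Let $T=XC_P=\tX C_P$, whose pseudoinverse satisfies $T^\dagger T=C_P$. The matrix
\[
A_0=SC_PT^\dagger+(SC_PT^\dagger)^\top-(T^\dagger)^\top(T^\top SC_P)T^\dagger
\]
is symmetric and satisfies $A_0T=SC_P$. Let $Q$ be the orthogonal projection onto the complement of the range of $T$. We perturb the projection rule of~\cite{PGD86} and set $A=Q+tA_0$ with $t>0$. Then $(AX-tS)C_P=0$, so $AX-b\one^\top=tS$ for some $b$.

By Lemma~\ref{lem:red}, it remains to show that $Q$ is positive definite on each $\operatorname{supp}x^\mu$, and then to take $t$ small. Otherwise some $y\neq0$ with $\one^\top y=0$ makes $Xy$ vanish on the silent neurons of a pattern $\mu$. Since $x^\mu$ vanishes there, the uncentered version of $B_\mu$ has dependent columns.

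A vector of i.i.d. copies of $x$ lies in a given subspace of codimension $d$ with probability at most $\pi_0^d$, where $\pi_0<1$ is the mass of the largest atom of $x$. (On the subspace, $d$ of the coordinates are determined by the others.) Exposing the columns one at a time shows that dependence has probability $e^{-cN}$. A union bound over $\mu$ proves the first claim.

\emph{Step 4: zero diagonal.} Let $\alpha<1/2$. We use the diagonal dominance argument of~\cite{SCPW12}. Let $r_i^\top$ be the rows of $T$, and regard $H_i=\sum_{j\neq i}r_jr_j^\top$ as an operator on $\one^\perp$. By (F3), w.h.p. $H_i\succeq cNI$ for all $i$. By (F2), interlacing and (F1), uniformly in $i$,
\[
r_i^\top H_i^{-1}r_i=\Tr H_i^{-1}+o(1)=\frac{\alpha}{1-\alpha}+o(1),\qquad Q_{ii}=\frac1{1+r_i^\top H_i^{-1}r_i}=1-\alpha+o(1).
\]
The nonnegative matrix $Q\odot Q$ has row sums $Q_{ii}$ and diagonal entries $Q_{ii}^2$. It is diagonally dominant with a margin bounded away from zero, so its inverse is bounded on $\ell_\infty$. Hence $(Q\odot Q)^{-1}\one=(1-\alpha)^{-1}\one+o(1)$ is positive.

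Let $d=(Q\odot Q)^{-1}(\one-t\diag A_0)$ and use $A=Q\diag(d)Q+tA_0$. This matrix has unit diagonal, and Step 3 applies to it for small $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}: instability for $\alpha>1-f$}

\begin{proof}[\bf Proof of Theorem~\ref{thm:up}]
The hypotheses are open in $\alpha$. After decreasing $\alpha$ slightly, we may assume that the patterns include the $P=\lfloor\alpha N\rfloor$ columns of $X$ and $k=\lceil\sqrt N\rceil$ further patterns. Let $I_1,\dots,I_k$ be the silent sets of these further patterns. They are independent of $X$. Let $Y_j$ be the orthogonal projection onto
\begin{equation}\label{eq:Y}
\{y\in\R^P:\ \one^\top y=0,\ (\tX y)_i=0\text{ for all }i\in I_j\},
\end{equation}
and let $\widehat Y=k^{-1}\sum_jY_j$. W.h.p. these projections are nonzero. All events below depend only on the patterns.

\emph{Step 1: consequences of storage.} Suppose that $(W,b)$ stores all the patterns, and let $A=I-W$ and $S=AX-b\one^\top$. The matrix
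\[
C_P\tX^\top SC_P=C_P\tX^\top A\tX C_P
\]
is symmetric. By Lemma~\ref{lem:red} and the injectivity of $\tX$, it is positive definite on the range of each $Y_j$. Therefore
\begin{equation}\label{eq:nec}
\langle S,\tX\widehat Y\rangle>0,\qquad \langle S,UC_PKC_P\rangle=0\ \text{ for all antisymmetric }K.
\end{equation}
Lemma~\ref{lem:nuc}(b) and~\eqref{eq:dual} also give
\begin{equation}\label{eq:err}
|\langle S,R\rangle|\leq C\|R\|_\sharp\|S\|_1\quad\text{for all }R.
\end{equation}

\emph{Step 2: the average projection.} Take $z=(1-q)(\alpha-q)/q$. Lemma~\ref{lem:proj} and Lemma~\ref{lem:neg}(c) give
\begin{equation}\label{eq:Yhat}
\|\tX\widehat Y-\tX\theta(G)\|_\sharp\to0\quad\text{in probability.}
\end{equation}
To find $v/u$, let $r(z)=\alpha\int\lambda(\lambda+z)^{-1}d\nu\in(0,\alpha)$. The quadratic equation in (F1) is equivalent to $z=(1-r)(\alpha-r)/r$. At our value of $z$ this gives $r=q$ and $r'=-q^2/(\alpha-q^2)$. Since $u=zr/\alpha$ and $u^2+v^2=-z^2r'/\alpha$,
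\begin{equation}\label{eq:uv}
\frac{v^2}{u^2}=\frac{q^2}{\alpha-q^2}.
\end{equation}

\emph{Step 3: the certificate.} Take $\chi=-1/(\delta(1-h_1))$, and put
\[
t=\frac{(1-h_1)\zeta}{v},\qquad \kappa=tum-h_0(1+m^2).
\]
For the ReLU, the left side of~\eqref{eq:contr} is $(1-\delta)p/(\delta(1-p))<1$, because $\delta>p$. Also, by~\eqref{eq:relu},
\[
\frac{(1-p)^2\zeta^2}{B}=\frac{1-\delta}{\delta}+\frac{(1-p)(\delta-p)}{\delta B}=\frac1\alpha\left[2-\alpha+\frac{\pi(1-a)(2-q)(\alpha-q)}{q^2}\right].
\]
The inequality $\kappa>0$ says that $a$ times this quantity exceeds $v^2/u^2$. By~\eqref{eq:uv}, this is exactly~\eqref{eq:cond}. We can therefore fix a polynomial $h$ with $h(w)\geq w$ for which~\eqref{eq:contr} holds, $t>0$ and $\kappa>0$.

Take $\Omega$ and $K$ from Proposition~\ref{prop:fix}. By~\eqref{eq:phi} and~\eqref{eq:fix}, up to an error of $\sharp$-norm $C\eps$,
\[
Z\odot h(\Omega)-\Omega=\delta^{-1}\Pi\Phi+h_0(J-m\tX)-t\big(\tX\theta(G)-u\tX\big).
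\]
Together with~\eqref{eq:Yhat} and the last claim of the proposition, this gives
\[
t\tX\widehat Y-\delta^{-1}UC_PKC_P=H+R,\qquad\|R\|_\sharp\leq C\eps,
\]
where
\[
H=\Omega-Z\odot h(\Omega)+h_0(J-m\tX)+tu\tX.
\]
At a silent position, $H_{i\mu}\leq h_0(1+m^2)-tum=-\kappa$. The matrix $S$ is nonnegative and supported on the silent positions. Thus~\eqref{eq:nec} and~\eqref{eq:err} imply
\[
0<\langle S,H+R\rangle\leq(-\kappa+C\eps)\|S\|_1.
\]
The constant does not depend on $\eps$ or on $(W,b)$. Choosing $\eps<\kappa/C$ gives a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fix}}\label{ss:fix}

Let $\psi_1(x)=x-m$, and let $\psi_2$ complete $1,\psi_1$ to an orthonormal basis of the span of $1,x,1_{\{x=0\}}$. If $x$ takes only two values, omit $\psi_2$.

We first approximate $\Pi$ by polynomial maps. Put
\[
{\cal L}H=U(U^\top H-H^\top U),\qquad\Pi_k=I-(I-{\cal L}/18)^k.
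\]
The operator ${\cal L}$ vanishes on $\ker\Pi$. For antisymmetric $K$, we have $(I-{\cal L}/18)(UK)=U\,{\cal T}K$, where
\[
{\cal T}K=(I/2-G/18)K+K(I/2-G/18).
\]
By~\eqref{eq:good}, ${\cal T}$ contracts both the operator and the Frobenius norm by a fixed factor $\rho<1$. Now $\Pi_kH=UK_k$ with $K_k=\frac1{18}\sum_{j<k}{\cal T}^j(U^\top H-H^\top U)$, and $\Pi H=UK_\infty$. In either norm, therefore,
\begin{equation}\label{eq:Pik}
\|\Pi H\|\leq C\|H\|,\qquad\|(\Pi-\Pi_k)H\|+\|K_\infty-K_k\|\leq C\rho^k\|H\|.
\end{equation}
A truncated geometric series gives polynomials $\theta_k$ of degree $k$ with $|\theta_k-\theta|\leq C\rho^k$ on $[0,9]$, after increasing $\rho<1$ if needed.

\subsubsection{Negligible matrices}

Consider random matrices whose rows and columns are each indexed by neurons or by patterns. Call such a matrix $E$ \emph{negligible} if its entries are polynomials of bounded degree in the variables $\psi_\ell(X_{i\mu})$, it is equivariant under permutations of neurons and of patterns, and $\E\|E\|_F^2=O(N)$. We write $\simeq$ for equality up to a negligible matrix.

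\begin{lemma}\label{lem:neg}
\begin{enumerate}[(a)]
\item Multiplication by $U$ or $U^\top$ preserves negligibility.
\item If $E\in\R^{N\times P}$ is negligible, then $\|E\|_\infty$ and $\|\Pi E\|_\sharp$ tend to zero in probability.
\item $\|\tX C_P\theta(C_PGC_P)-\tX\theta(G)\|_\sharp\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F4), all moments of $\|E\|_F/\sqrt N$ are bounded. So (a) follows from (F1) and Cauchy--Schwarz.

In (b), all entries have the same law, so each has second moment $O(1/N)$. By (F4) and a union bound, $\|E\|_\infty\to0$. The same applies to $\Pi_kE$ by (a), and $\|(\Pi-\Pi_k)E\|\leq C\rho^k\|E\|_F$. Let $N\to\infty$ and then $k\to\infty$.

In (c), replacing $\theta$ by $\theta_k$ costs $C\rho^k$. The resulting matrix has bounded rank, and its norm is at most $\sqrt N$ times a polynomial in $\|U\|$. It is therefore negligible, and (b) applies.
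\end{proof}

\subsubsection{Diagrams}

A \emph{diagram} $\gamma$ is a finite simple bipartite graph with vertices of neuron type and pattern type, two distinct ordered roots, and edge labels in $\{1,2\}$. Isomorphisms preserve all these data. Vertices other than the roots are \emph{interior}. Let $n_o\in\{N,P\}$ be the number of indices available to a vertex $o$. Define
\[
M_\gamma(i,j)=\prod_{o\text{ interior}}n_o^{-1/2}\ \sum_\iota\ \prod_{e}\psi_{\ell(e)}(X_{\iota(e)}).
\]
Here $\ell(e)$ is the label of the edge $e$, and $\iota$ ranges over injective, type-preserving placements of $\gamma$ that send the roots to $i,j$.

We use the following \emph{size estimate}. Suppose that a simple graph has $n$ interior vertices, $j$ of them isolated, and that each edge carries a fixed centered polynomial in $\psi_1,\psi_2$. Then the unnormalized sum over placements has $L^2$ norm $O(N^{(n+j)/2})$. This holds because two placements are orthogonal unless they use the same set of edges.

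Three classes of diagrams, each running from a neuron root to a pattern root, are defined recursively.
\begin{itemize}
\item A path of odd length at least $3$ with all labels $1$ is a \emph{strand}. We call it a \emph{plain path}.
\item A \emph{bundle} is obtained by gluing, along their roots, finitely many strands and at most one edge joining the roots. The empty bundle is allowed. A \emph{core} is a bundle with at least two pieces, or a single edge of label $2$.
\item For a core $\beta$, let $[r,\beta,s]$ be the series connection of a label-$1$ path of length $r$, the core $\beta$, and a label-$1$ path of length $s$. The core is oriented as the vertex types require. If $r+s>0$ and the result runs from a neuron to a pattern, it is a strand.
\end{itemize}
By induction, every strand has a nonempty connected interior, and every core other than the single edge is $2$-connected. In $[r,\beta,s]$, the core is the only block that is not an edge of label $1$. So this diagram determines $r,\beta,s$, and it has the same number of automorphisms as $\beta$.

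To each strand $\pi$ assign a centered Gaussian variable $g_\pi$ of variance $|\Aut\pi|$, independently of the other strands and of $x$. Identify a bundle having $k_\pi$ copies of each $\pi$ with the random variable
\[
\psi(x)\prod_\pi\mathrm{He}_{k_\pi}(g_\pi).
\]
Here $\psi$ is the function on the root edge, or $1$ if there is none, and $\mathrm{He}_k$ is the monic Hermite polynomial for the relevant variance. The bundles are orthogonal, with $\|\gamma\|_{L^2}^2=|\Aut\gamma|$. Their linear span ${\cal F}$ consists of the polynomials in the $g_\pi$ with coefficients in the span of $1,\psi_1,\psi_2$. The span ${\cal C}$ of the cores is the subspace orthogonal to $1$, $\psi_1$ and every $g_\pi$.

Extend $\gamma\mapsto M_\gamma$ linearly to a map $F\mapsto M(F)$ on ${\cal F}$. Counting placements gives
\begin{equation}\label{eq:iso}
\E M(F)_{i\mu}^2\leq\|F\|_{L^2}^2,\qquad\E\,M(F)_{i\mu}M(F')_{i\mu}\to\E FF'.
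\end{equation}
Let $\tau=\sqrt{\delta(1-\delta)}$.

\begin{lemma}\label{lem:calc}
The following hold, with $k$ sufficiently large in (b) and (c).
\begin{enumerate}[(a)]
\item For $F\in{\cal F}$, $M(F)\simeq F(X,(M_\pi)_\pi)$, where $F$ is evaluated entrywise.
\item There is a combination $g_k$ of plain paths, each with at most $2k$ interior vertices, such that $\|g_k\|_{L^2}=1$ and w.h.p. $\|M(g_k)-\Gamma\|_\sharp\leq C\rho^k$.
\item There are $\delta_k=\delta+O(\rho^k)$, $\tau_k=\tau+O(\rho^k)$ and a linear isometry ${\cal W}_k:{\cal C}\to{\cal F}$ such that
\[
\Pi_kM(F)\simeq M(\delta_kF+\tau_k{\cal W}_kF),\qquad F\in{\cal C}.
\]
It maps each core $\beta$ to a combination of strands $[r,\beta,s]$ with $r+s\leq2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ be a strand and $\gamma$ a bundle without root edge. Expand $M_\pi\odot M_\gamma$ according to which interior vertices of $\pi$ coincide with interior vertices of $\gamma$. On each doubled edge, write $\psi_\ell\psi_{\ell'}$ as $1_{\{\ell=\ell'\}}$ plus a centered function. By the size estimate, a term with $n'$ identified pairs and $j$ isolated interior vertices has entries of size $O(N^{(j-n')/2})$.

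Only identified vertices can become isolated, so the term is negligible unless $j=n'$. If $j=n'>0$, every edge at an identified vertex is doubled with equal labels. Since strands have connected interiors, the identification is then an isomorphism from $\pi$ onto a strand of $\gamma$. Hence
\[
M_\pi\odot M_\gamma\simeq M_{\gamma+\pi}+k_\pi|\Aut\pi|\,M_{\gamma-\pi},
\]
where $\gamma\pm\pi$ has one copy of $\pi$ added or removed. This is the Hermite recursion. Adding a root edge multiplies the matrix entrywise by $\psi_\ell(X)$, exactly. By H\"older's inequality and (F4), entrywise multiplication by $M_\pi$ or $\psi_\ell(X)$ preserves negligibility. Induction proves (a).

For (b) and (c) we need a rule for matrix products. Let $\gamma$ be a label-$1$ path or a diagram $[r,\beta,s]$, with roots of any types and first root $o$. Multiply $M_\gamma$ on the left by $n_o^{-1/2}\tX$ or $n_o^{-1/2}\tX^\top$, whichever fits. This attaches a new root $o'$ to $o$ by an edge of label $1$.

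The placements in which $o'$ is distinct from all other vertices give $M_{\gamma^+}$, where $\gamma^+$ is the extended diagram. If $o'$ coincides with an interior vertex, the entries have size $O(N^{-1/2})$ unless $o$ becomes isolated. That happens only if $o$ has a single edge in $\gamma$, of label $1$, and $o'$ is its other end. The contribution is then $\sqrt{n_o/n_{o'}}\,M_{\gamma^-}$ up to a negligible matrix, where $\gamma^-$ is $\gamma$ with that edge removed. If $o'$ coincides with the second root, we obtain diagonal entries of size $O(1)$, which are negligible. The one exception is when $\gamma$ is the single edge of label $1$, and then there is an additional term $\sqrt{n_o}\,I$. Apart from this case, the product is
\begin{equation}\label{eq:rule}
\simeq\ M_{\gamma^+}+1_{\{\gamma\text{ starts with a pendant edge of label }1\}}\sqrt{n_o/n_{o'}}\,M_{\gamma^-}.
\end{equation}
The same rule holds for multiplication on the right. In the coefficients we may replace $P/N$ by $\alpha$.

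(b) By this rule, $\tX\theta_k(G)\simeq M(u_k\psi_1+v_kg_k)$, where $v_k\geq0$ and $g_k$ is a unit combination of plain paths with at most $2k$ interior vertices. Take the inner products of this matrix with $\tX$ and with itself. By~\eqref{eq:iso} and (F1), $u_k=\int\lambda\theta_k\,d\nu$ and $u_k^2+v_k^2=\int\lambda\theta_k^2\,d\nu$. Thus $u_k-u$ and $v_k-v$ are $O(\rho^k)$, and Lemma~\ref{lem:neg}(b) gives the claim.

(c) By~\eqref{eq:rule}, $\Pi_kM_\beta\simeq\sum_{r+s\leq2k}c_{rs}M_{[r,\beta,s]}$, where the coefficients depend only on $k$ and $\alpha$. Put $\delta_k=c_{00}$ and $\tau_k=(\sum_{r+s>0}c_{rs}^2)^{1/2}$, and define
\[
{\cal W}_k\beta=\tau_k^{-1}\sum_{r+s>0}c_{rs}[r,\beta,s].
\]
This is an isometry, because distinct triples $(r,\beta,s)$ give orthogonal strands of norm $\|\beta\|_{L^2}$.

It remains to find $\delta_k$ and $\tau_k$. Rule~\eqref{eq:rule} holds with the same coefficients if the variables $\psi_2(X_{i\mu})$ are replaced by the entries of a standard Gaussian matrix $H$ independent of $X$. Take $\beta$ to be the edge of label $2$, so that $M_\beta=H$. Applying~\eqref{eq:iso} to $\langle H,\Pi_kH\rangle$ and $\|\Pi_kH\|_F^2$ gives
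\[
\delta_k=\lim_N\frac{\E\Tr\Pi_k}{NP},\qquad\delta_k^2+\tau_k^2=\lim_N\frac{\E\Tr\Pi_k^2}{NP}.
\]
On the event~\eqref{eq:good}, $\Pi$ has rank $P(P-1)/2$ and~\eqref{eq:Pik} holds. The complement contributes $o(1)$ by the moment bounds in (F1). Both limits are therefore $\delta+O(\rho^k)$.
\end{proof}

\subsubsection{The iteration}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fix}]
Fix a large $k$. In ${\cal F}$, define
\[
w_0=g_k,\qquad F_t=\phi(x,w_t),\qquad w_{t+1}=\zeta g_k+\chi\tau\,{\cal W}_kF_t.
\]
Suppose $w_t$ is a unit combination of strands. Then it is standard Gaussian and independent of $x$, and~\eqref{eq:phi} gives $F_t\in{\cal C}$. Since ${\cal W}_kF_t$ is orthogonal to the plain paths, the choice of $\zeta$ makes $w_{t+1}$ a unit combination of strands as well.

Expand $\phi(x,w)=\sum_j\phi_j(x)\mathrm{He}_j(w)$ and let $\Psi(y)=\sum_jj!\,\E\phi_j^2\,y^j$. Then $\Psi(1)=\E\phi^2$ and $\Psi'(1)=\E(\partial_w\phi)^2$. Since $1-y^j\leq j(1-y)$ on $[-1,1]$,
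\[
\|F_{t+1}-F_t\|_{L^2}^2=2\Psi(1)-2\Psi(\E w_{t+1}w_t)\leq\Psi'(1)\|w_{t+1}-w_t\|_{L^2}^2=\chi^2\tau^2\Psi'(1)\|F_t-F_{t-1}\|_{L^2}^2.
\]
By~\eqref{eq:contr}, $\|F_{t+1}-F_t\|_{L^2}\to0$.

Next we show that large diagrams carry little weight. Let $F^{(n)}$ be the part of $F$ made of bundles with $n$ interior vertices, and let ${\cal G}_F(y)=\sum_ny^n\|F^{(n)}\|_{L^2}^2$. The numbers of interior vertices add under gluing, so the multinomial formula for Hermite polynomials gives ${\cal G}_{F_t}=\Psi({\cal G}_{w_t})$. By Lemma~\ref{lem:calc}, for $y\geq1$,
\[
{\cal G}_{w_0}(y)\leq y^{2k},\qquad{\cal G}_{w_{t+1}}(y)\leq y^{2k}\big[\zeta^2+\chi^2\tau^2\Psi({\cal G}_{w_t}(y))\big].
\]
The function $\zeta^2+\chi^2\tau^2\Psi$ has value $1$ and derivative less than $1$ at the point $1$. So there is $y_0>1$, independent of $k$, at which its value $y_1$ satisfies $1\leq y_1<y_0$. Take $y=(y_0/y_1)^{1/(2k)}$. By induction ${\cal G}_{w_t}(y)\leq y_0$, and hence
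\[
\|F_t^{(n)}\|_{L^2}\leq Ce^{-cn/k}\quad\text{for all }t,n,
\]
with constants independent of $k$.

Apply Lemma~\ref{lem:norm} to each of the finitely many nonzero $F_t^{(n)}$ and $(F_{t+1}-F_t)^{(n)}$. For fixed $k$ and $t$, w.h.p.
\[
\frac{\|M(F_t)\|}{\sqrt N}\leq Ck^{5/2},\qquad\frac{\|M(F_{t+1}-F_t)\|}{\sqrt N}\leq e_{k,t}:=4\sum_n(n+2)^{3/2}\|(F_{t+1}-F_t)^{(n)}\|_{L^2}.
\]
For fixed $k$, dominated convergence gives $e_{k,t}\to0$ as $t\to\infty$.

Let $\Omega=M(w_{t+1})$. By Lemma~\ref{lem:calc},
\[
\Phi\simeq M(F_{t+1}),\qquad\Omega\simeq\zeta M(g_k)+\chi\frac{\tau}{\tau_k}(\Pi_k-\delta_k)M(F_t).
\]
By~\eqref{eq:Pik} and Lemma~\ref{lem:neg}(b), the left side of~\eqref{eq:fix} is w.h.p. at most $C\rho^kk^{5/2}+Ce_{k,t}$. Choosing $k$ and then $t$ large proves~\eqref{eq:fix}.

For the last claim, all moments of $\|\Phi\|/\sqrt N$ are bounded, by Lemma~\ref{lem:norm} and (F4). Write $\Pi_j\Phi=UK_j$. The matrix $U(K_j-C_PK_jC_P)$ has rank at most $2$, and its norm is at most $\|\Phi\|$ times a polynomial in $\|U\|$. It is therefore negligible. Since $\|K-K_j\|\leq C\rho^j\|\Phi\|$, taking $j$ large completes the proof.
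\end{proof}

\section{Appendix}\label{s:app}

We use the following published results. In (F1)--(F3), the random entries are i.i.d., centered and sub-gaussian, with variance one.
\begin{enumerate}[(F1)]
\item \cite{BS10,V18} The extreme eigenvalues of $G$ converge in probability to $(1\pm\sqrt\alpha)^2$, and all moments of $\|U\|$ are bounded. The spectral distribution of $G$ converges to the Marchenko--Pastur law $\nu$. This law has mean $1$, and for $z\geq0$ the integral $s=\int(\lambda+z)^{-1}d\nu$ satisfies $\alpha zs^2+(z+1-\alpha)s=1$.
\item \cite{RV13} For a fixed matrix $T$ and a random vector $\xi$,
$\Pr(|\|T\xi\|-\|T\|_F|>t)\leq2\exp(-ct^2/\|T\|^2)$.
\item \cite{RV09} For each $\eps>0$ there is $c>0$ such that an $n\times d$ random matrix with $n\geq(1+\eps)d$ has smallest singular value at least $c\sqrt n$, with probability at least $1-2e^{-cn}$.
\item (Hypercontractivity; see~\cite{MOO10}.) For $2\leq r<\infty$, a polynomial of degree $D$ in the variables $\psi_\ell(X_{i\mu})$ has $L^r$ norm at most $C$ times its $L^2$ norm. The constant depends only on $r$, $D$ and the law of $x$.
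\item \cite{T12} The average of $k$ i.i.d. random orthogonal projections of $\R^P$ is within $t$ of its mean in operator norm, with probability at least $1-2Pe^{-kt^2/8}$.
\item \cite{GS12} Every matrix $S$ has at most $2k$ columns such that the orthogonal projection $E$ onto their span satisfies $\|S-ES\|_F^2\leq2\sum_{j>k}\sigma_j(S)^2$.
\item \cite{W68} If $s\geq d$, then $s$ polynomials of degree at most $2$ in $d$ real variables realize at most $(8es/d)^d$ sign vectors in $\{\pm1\}^s$.
\end{enumerate}

\begin{lemma}\label{lem:col}
Let $T$ be a random matrix as in (F3). With probability at least $1-Ce^{-cn}$, every $r\in\R^d$ can be written as $T^\top y$ with $\|y\|_\infty\leq C\|r\|/n$.
\end{lemma}

\begin{proof}
For a small constant $\omega>0$, (F3) and a union bound show that the smallest singular value stays above $c\sqrt n$ after deleting any $\lceil\omega n\rceil$ rows. Given $\xi\in\R^d$, delete the rows where $|T\xi|$ is largest. The remaining coordinates are at most $\|T\xi\|_1/(\omega n)$ in absolute value, so $c^2n\|\xi\|^2\leq\|T\xi\|_1^2/(\omega n)$. Thus $\|T\xi\|_1\geq c'n\|\xi\|$. The left side is the support function of $T^\top[-1,1]^n$, so this convex set contains the ball of radius $c'n$.
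\end{proof}

\begin{lemma}[\bf Norm of a combination of cores]\label{lem:norm}
Let $F\in{\cal C}$ be a fixed combination of cores with at most $D$ vertices. Then w.h.p. $\|M(F)\|\leq4D^{3/2}\|F\|_{L^2}\sqrt N$, and all moments of $\|M(F)\|/\sqrt N$ are bounded.
\end{lemma}

\begin{proof}
The single edge gives a matrix with i.i.d. entries, to which (F1) applies. It thus suffices to prove the bound with constant $3+o(1)$ when all cores are $2$-connected and $\|F\|_{L^2}=1$. We use the trace method with the vertex count of~\cite{AMP16}. Constants $C$ may depend on $F$.

\emph{Step 1: the expansion.} Write $M=M(F)$ and $M_{i\mu}=\sum_B\widehat F(B;i,\mu)\psi_B$. Here $B$ ranges over edge-labelled subgraphs of the complete bipartite graph that contain $i$ and $\mu$, and $\psi_B$ is the product of the edge variables. If $B$ has $n$ vertices, then $|\widehat F(B;i,\mu)|\leq CN^{-(n-2)/2}$. For every vertex $o$, permutation symmetry, Cauchy--Schwarz and~\eqref{eq:iso} give
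\begin{equation}\label{eq:pair}
\sum_{B\ni o}\Big(\sum_{i,\mu}|\widehat F(B;i,\mu)|\Big)^2\leq\frac DP\,D^2\sum_{i,\mu}\E M_{i\mu}^2\leq D^3N.
\end{equation}

Expand $\E\Tr(MM^\top)^\ell$ as a sum over chains of graphs $B_1,\dots,B_{2\ell}$, where $B_j$ has roots $o_{j-1},o_j$ and $o_{2\ell}=o_0$. In a nonzero term, every edge belongs to at least two of the graphs, and hence so does every vertex. Let $n_j$ be the number of vertices of $B_j$. Let $s_j$ count those that occur both in an earlier and in a later graph.

Let $1<j<2\ell$. No edge of $B_j$ joins a vertex that does not occur earlier to one that does not occur later. Also $o_{j-1}$ occurs earlier and $o_j$ occurs later. Connectivity gives $s_j\geq1$. If $s_j=1$, then $2$-connectivity leaves two cases:
\begin{itemize}
\item $B_j$ is \emph{opening}: all its vertices except $o_{j-1}$ occur for the first time;
\item $B_j$ is \emph{closing}: all its vertices except $o_j$ occur for the last time.
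\end{itemize}
Let $\Delta=\sum_{1<j<2\ell}(s_j-1)$. We call the remaining graphs, including $B_1$ and $B_{2\ell}$, \emph{irregular}. There are at most $\Delta+2$ of them. If the chain has $n_*$ distinct vertices, then $\sum_jn_j=2n_*+\sum_js_j$. Hence
\begin{equation}\label{eq:power}
n_*-\sum_j\frac{n_j-2}2=\ell+1-\frac\Delta2.
\end{equation}

\emph{Step 2: pairing.} Each opening graph meets the earlier ones in at most one vertex. So the opening graphs are edge-disjoint, and every $2$-connected subgraph of their union lies in one of them. The same holds for the closing graphs.

Call an opening or closing graph \emph{touched} if it shares an edge with an irregular graph. There are at most $2D^2(\Delta+2)$ touched graphs. The edges of an untouched opening graph are covered by closing graphs, so it lies inside a single closing graph. The same holds with the roles reversed. If both graphs are untouched, they have the same edges, and no other graph uses these edges. Their labels must then agree, and they contribute a factor $1$ to the expectation. Call them a \emph{pair}.

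A touched graph contains at most $D^2$ graphs of the opposite kind. So at most $C(\Delta+1)$ graphs are unpaired. By sub-gaussianity and H\"older's inequality, $|\E\prod_j\psi_{B_j}|\leq(C\ell)^{C(\Delta+1)}$.

\emph{Step 3: counting.} Fix $\Delta$. Declare each position to be the first member of a pair, the second member, or unpaired. There are at most $9^\ell$ choices. For each unpaired position, also fix the diagram and which of its vertices are new. There are at most $C^{\Delta+1}$ choices. Now choose $o_0$, in $N$ ways, and sum over the graphs in order.

At the first member of a pair, choose the common labelled graph and the roots of both members. By~\eqref{eq:pair}, the total weight is at most $D^3N$.

At a second member $B_j$ there is no further choice. Its partner is the only unmatched first member containing $o_{j-1}$, because any other would make $o_{j-1}$ occur later.

At an unpaired position, each old vertex has at most $2\ell D$ choices and each new vertex at most $N$. The weight is at most $CN^{-(n_j-2)/2}$.

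A pair has $n_j-1$ new vertices, so it contributes exactly $1$ to the left side of~\eqref{eq:power}. The total power of $N$ is therefore given by~\eqref{eq:power}, and
\[
\E\Tr(MM^\top)^\ell\leq(9D^3)^\ell N^{\ell+1}\sum_{\Delta\geq0}(C\ell)^{C(\Delta+1)}N^{-\Delta/2}.
\]
For $\ell=\lceil\log^2N\rceil$ this gives $(\E\|M\|^{2\ell})^{1/(2\ell)}\leq(3+o(1))D^{3/2}\sqrt N$. Both claims follow.
\end{proof}

The next lemma is a version of the resolvent formula for averaged random projections; compare~\cite{DLLM20}.

\begin{lemma}[\bf Average projection]\label{lem:proj}
Let $q<\alpha<1$ and $z=(1-q)(\alpha-q)/q$. The matrix $\widehat Y$ defined after~\eqref{eq:Y} satisfies $\|\widehat Y-C_P\theta(C_PGC_P)\|\to0$ in probability.
\end{lemma}

\begin{proof}
Write $Y=Y_1$ and $\overline Y=\E[Y\mid X]$. By (F5), $\|\widehat Y-\overline Y\|\to0$. Let $r_i^\top$ be the rows of $\tX C_P$. Define $Y_{(i)}$ like $Y$, with $I_1$ replaced by $I_1\setminus\{i\}$, and put $d_i=\|Y_{(i)}r_i\|^2$.

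The projection $Y_{(i)}$ is independent of row $i$ and annihilates $\one$. By Hoeffding's inequality and (F2), outside an event of probability $\exp(-N^c)$,
\[
\big||I_1|-qN\big|\leq N^{2/3},\qquad|d_i-\Tr Y_{(i)}|\leq N^{2/3}\quad\text{for all }i.
\]
Since $\Tr Y_{(i)}\geq P-1-|I_1|$, all $d_i$ are then positive. So the vectors $r_i$, $i\in I_1$, are linearly independent, and $d_i=(\alpha-q)N+O(N^{2/3})$. The vectors $Y_{(i)}r_i/d_i$ form the dual basis of their span. Hence
\begin{equation}\label{eq:dualbasis}
C_P-Y=\sum_{i\in I_1}e_iY_{(i)}r_ir_i^\top,
\end{equation}
where $e_i=1/d_i$ if $|d_i-(\alpha-q)N|\leq N^{3/4}$, and $e_i=1/((\alpha-q)N)$ otherwise.

Take conditional expectations in~\eqref{eq:dualbasis}. Both sides are polynomially bounded under~\eqref{eq:good}, so w.h.p. the exceptional event contributes $o(1)$. Given $X$, the vector $e_iY_{(i)}r_i$ is independent of the event $i\in I_1$. Also $Yr_i=1_{\{i\notin I_1\}}Y_{(i)}r_i$. Therefore, in operator norm,
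\[
C_P-\overline Y=\frac q{1-q}\,\E\Big[Y\sum_{i=1}^Ne_ir_ir_i^\top\,\Big|\,X\Big]+o(1)=z^{-1}\,\overline Y\,C_PGC_P+o(1).
\]
Solving for $\overline Y$ proves the lemma.
\end{proof}

\begin{lemma}[\bf Nuclear norm versus $\ell_1$ norm]\label{lem:nuc}
Let ${\cal D}(S)=\tX^\top S-S^\top\tX$. W.h.p. the following hold for all $S\in\R^{N\times P}$.
\begin{enumerate}[(a)]
\item $\sqrt N\|S\|_*\leq C(\|S\|_1+\|{\cal D}(S)\|_*)$.
\item If $C_P\tX^\top SC_P$ is symmetric, then $\sqrt N\|S\|_*\leq C\|S\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a large integer $L$, then a small $\eta>0$, and then a small $\omega>0$. Call a vector \emph{sparse} if it has at most $\omega N$ nonzero entries. Call a matrix sparse if all its rows and columns are sparse. Steps 1--4 show that w.h.p.
\begin{equation}\label{eq:sparse}
\|{\cal D}(S)\|_*\geq c\sqrt N\|S\|_*\quad\text{for all sparse }S.
\end{equation}

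\emph{Step 1: a covering bound.} Let ${\cal N}$ be an $\eps$-separated set of unit vectors in the image of $\R^d$ under a quadratic map. A Gaussian linear functional gives opposite signs to two given points of ${\cal N}$ with probability at least $\eps/\pi$. Hence some $s=\max\{d,\lceil2\pi\eps^{-1}\log|{\cal N}|\rceil\}$ functionals give all points of ${\cal N}$ distinct sign vectors. By (F7),
\[
\frac{\log|{\cal N}|}d\leq\log\Big(8e\Big(1+\frac{2\pi}\eps\cdot\frac{\log|{\cal N}|}d\Big)\Big).
\]
Thus $\log|{\cal N}|\leq C_\eps d$, whatever the ambient dimension.

\emph{Step 2: subspaces spanned by sparse vectors.} Let $1\leq r\leq\eta N$ and $n=2Lr$, where $\eta$ is small enough that $n\leq P/4$. Let $V\in\R^{N\times r}$ have orthonormal columns lying in the span of at most $n$ sparse vectors. Let $Q$ be the projection of $\R^P$ onto the orthogonal complement of at most $n$ sparse vectors. We claim that w.h.p., for all such $r,V,Q$,
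\begin{equation}\label{eq:unif}
\|Q\tX^\top V\|_F^2\geq Pr/4.
\end{equation}

For a fixed pair $(V,Q)$ the mean of the left side is at least $3Pr/4$. By (F2), the left side is at least $Pr/2$ with probability at least $1-2e^{-cNr}$. Changing $V$ and $Q$ by at most $\sqrt{\alpha r}/40$ in Frobenius norm changes $\|Q\tX^\top V\|_F$ by at most $\frac3{20}\sqrt{\alpha Nr}$. So it suffices to take a union bound over a net of this precision.

The matrix $V$ is the product of a matrix with $n$ sparse columns and a coefficient matrix with at most $n^2$ entries. The same is true of an orthonormal basis of $\ker Q$. Once the supports and $\dim\ker Q$ are fixed, each is a quadratic function of at most $\omega Nn+n^2$ variables and has a fixed Frobenius norm. The required relative precision depends only on $L$ and $\alpha$. By Step 1 and a count of the supports, there is a net whose logarithmic size is at most
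\[
C_L\big(\omega\log(e/\omega)+\eta\big)Nr.
\]
For small $\eta$ and $\omega$ this is less than $cNr/2$. Summing over $r$ proves~\eqref{eq:unif}.

\emph{Step 3: the large singular values.} Let $S$ be sparse, let $r\leq\eta N$, and put $t_r^2=\sum_{j>Lr}\sigma_j(S)^2$. By (F6), there is a projection $E$ onto the span of at most $2Lr$ columns of $S$, and a projection $Q$ onto the complement of at most $2Lr$ rows, such that
\[
\|S-ES\|_F\leq\sqrt2\,t_r,\qquad\|SQ\|_F\leq\sqrt2\,t_r.
\]
It follows that
\begin{equation}\label{eq:weyl}
\|Q{\cal D}(S)-Q\tX^\top ES\|_F\leq9\sqrt N\,t_r,\qquad\sigma_{2r-1}(S)\leq\sigma_r(ES)+\sqrt{2/r}\;t_r.
\end{equation}
If $\sigma_r(ES)>0$, let $V$ consist of the top $r$ left singular vectors of $ES$. By~\eqref{eq:unif} and $\|\tX\|\leq3\sqrt N$, at least $Pr/(72N)$ singular values of $Q\tX^\top V$ are at least $\sqrt{P/8}$. Since $ES(ES)^\top\succeq\sigma_r(ES)^2VV^\top$, as many singular values of $Q\tX^\top ES$ are at least $\sigma_r(ES)\sqrt{P/8}$. Weyl's inequality and~\eqref{eq:weyl} now give
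\begin{equation}\label{eq:sing}
\sigma_{2r-1}(S)\leq\frac C{\sqrt N}\,\sigma_{\lceil cr\rceil}({\cal D}(S))+\frac{Ct_r}{\sqrt r},
\end{equation}
where $c$ and $C$ depend only on $\alpha$. By~\eqref{eq:weyl}, this also holds if $\sigma_r(ES)=0$.

We have $\sum_rt_r/\sqrt r\leq2\|S\|_*/\sqrt L$. Indeed, the left side is a seminorm of the sequence $(\sigma_j(S))_j$. That sequence is a nonnegative combination of indicators of intervals $[1,n]$, and on such an indicator the seminorm is at most $\sqrt n\sum_{r<n/L}r^{-1/2}\leq2n/\sqrt L$. Summing~\eqref{eq:sing} and taking $L$ large yields
\begin{equation}\label{eq:head}
\sum_{r\leq\eta N}\sigma_r(S)\leq\frac C{\sqrt N}\|{\cal D}(S)\|_*+\frac14\|S\|_*.
\end{equation}

\emph{Step 4: the small singular values.} Normalize $\|S\|_*=1$. By~\eqref{eq:head}, it remains to prove~\eqref{eq:sparse} when $\sum_{r>\eta N}\sigma_r(S)\geq1/2$. Fix such an $S$. Let $Q$ be the projection onto the complement of its top $\lfloor\eta N\rfloor$ right singular vectors. Then $\|SQ\|\leq1/(\eta N)$ and $\|SQ\|_F^2\geq1/(4N)$.

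The linear map $\tX\mapsto Q{\cal D}(S)Q$ has norm at most $2/(\eta N)$, with respect to either the Frobenius or the operator norm. Moreover,
\[
\E\|Q{\cal D}(S)Q\|_F^2=2(\Tr Q-1)\|SQ\|_F^2\geq\frac P{4N}.
\]
By (F2), $\|Q{\cal D}(S)Q\|_F^2\geq P/(8N)$ with probability at least $1-2e^{-c\eta^2N^2}$. On this event and~\eqref{eq:good},
\[
\|{\cal D}(S)\|_*\geq\frac{\|Q{\cal D}(S)Q\|_F^2}{\|Q{\cal D}(S)Q\|}\geq c_1\eta\sqrt N.
\]
The map ${\cal D}$ is $6\sqrt N$-Lipschitz in nuclear norm. By a count of supports and a volume bound, the matrices under consideration have a $(c_1\eta/12)$-net in nuclear norm of size at most $(C/(\omega\eta))^{\omega N^2}$. For small $\omega$, a union bound completes the proof of~\eqref{eq:sparse}.

\emph{Step 5: proof of (a).} Given any $S$, let $a_i=N^{-1}\sum_\mu|S_{i\mu}|$ and $b_\mu=N^{-1}\sum_i|S_{i\mu}|$. Let $S'$ keep the entries with $|S_{i\mu}|>\max(a_i,b_\mu)/\omega$. Then $S'$ is sparse.

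The matrix $S-S'$ is a sum of two matrices whose entries are bounded by $a_i/\omega$ and $b_\mu/\omega$ respectively. The nuclear norm is at most the sum of the row norms, and also at most the sum of the column norms. Hence
\[
\sqrt N\|S-S'\|_*\leq2\|S\|_1/\omega.
\]
Applying~\eqref{eq:sparse} to $S'$ and using the Lipschitz bound for ${\cal D}$ proves (a).

\emph{Step 6: proof of (b).} Let $e=\one/\sqrt P$. The matrix ${\cal D}(S)$ is antisymmetric and $C_P{\cal D}(S)C_P=0$. Therefore
\[
\|{\cal D}(S)\|_*\leq2\|{\cal D}(S)e\|\leq C\|S\|_1+2\|S^\top\tX e\|.
\]
The coordinates of $\tX e$ are i.i.d. and uniformly sub-gaussian. For every $\eps>0$, truncating them shows that w.h.p. $\tX e=y'+y''$ with $\|y'\|_\infty\leq C_\eps$ and $\|y''\|\leq\eps\sqrt N$. So
\[
\|S^\top\tX e\|\leq C_\eps\|S\|_1+\eps\sqrt N\|S\|_*.
\]
Substituting this into (a) and taking $\eps$ small proves (b).
\end{proof}

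\end{document}
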